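\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\par\medskip}

\begin{document}

\title{A Short Proof of the Minimum Cost Homomorphism Dichotomy for
Reflexive Multipartite Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homomorphism of a digraph $D$ to a digraph $H$ is a mapping
$f:V(D)\to V(H)$ that takes arcs to arcs. In the problem MinHOMP($H$),
the digraph $H$ is fixed, the input is a digraph $D$ with a cost
$c_i(x)$ for each $x\in V(D)$ and $i\in V(H)$, and one looks for a
homomorphism $f$ minimizing $\sum_{x}c_{f(x)}(x)$.

Gutin and Kim determined the reflexive multipartite tournaments $H$ for
which this problem is polynomial time solvable and those for which it
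is NP-hard. We give a short, self-contained proof of their theorem. All
the hard cases come from one reduction from Max-Cut and one rule about
triples of vertices, and all the polynomial cases from the usual
minimum cut construction. No earlier homomorphism dichotomy or
forbidden subgraph characterization is used.
\end{abstract}

\section{Introduction}

Gutin and Kim \cite{GK} classified the complexity of the minimum cost
homomorphism problem for reflexive multipartite tournaments with at
least two partite sets. Loops aside, the polynomial cases are the
transitive tournaments, the transitive tournaments with the arc from
the first to the last vertex deleted, and the out-star and in-star with
two leaves. All other cases are NP-hard (Theorem \ref{main}). In this
paper we derive the whole classification from two classical facts:
finding a maximum cut in a simple unweighted graph (Max-Cut) is NP-hard
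\cite{GJS}, and a minimum source-sink cut in a network with nonnegative
capacities can be found in polynomial time \cite{EK}.

Our digraphs are finite and have no parallel arcs. Loops are permitted,
and a digraph is {\em reflexive} if each of its vertices carries one. A
{\em homomorphism} of $D$ to $H$ is a mapping $f:V(D)\to V(H)$ with
$f(x)f(y)\in A(H)$ for all $xy\in A(D)$; we refer to the vertices of
$H$ as {\em colors}. For a fixed $H$, an instance of the {\em minimum
cost homomorphism problem} MinHOMP($H$) consists of a digraph $D$ and
nonnegative integers $c_i(x)$, $x\in V(D)$, $i\in V(H)$. The task is to
find a homomorphism $f$ of $D$ to $H$ of least {\em cost}
$\sum_{x\in V(D)}c_{f(x)}(x)$, or to report that no homomorphism
exists. The problem goes back to Gutin, Rafiey, Yeo and Tso \cite{GRYT}.

The hardness proof in \cite{GK} is a case analysis of small induced
subdigraphs. Most cases are settled by passing to a bipartite graph and
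applying both the dichotomy for undirected graphs of Gutin, Hell,
Rafiey and Yeo \cite{GHRY} and the forbidden subgraph characterization
of proper interval bigraphs of Hell and Huang \cite{HH}. The others use
results on directed cycles and tournaments with loops \cite{GKintro}.
The polynomial cases use Min-Max orderings \cite{GRY}, that is, linear
orders of $V(H)$ for which $A(H)$ is closed under coordinatewise
minimum and maximum.

More general dichotomies are now known. Gupta, Hell, Karimi and Rafiey
\cite{GHKR} treated all reflexive digraphs, by characterizing those
with a Min-Max ordering in terms of forbidden induced subgraphs. Hell
and Rafiey \cite{HR} treated all digraphs, by a duality theorem for
Min-Max orderings and their extensions. Takhanov \cite{T} and
Kolmogorov and \v{Z}ivn\'y \cite{KZ} gave algebraic classifications for
general constraint languages. To obtain Theorem \ref{main} from any of
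these, one needs the general theorem and must then work out which
reflexive multipartite tournaments meet its criterion.

The papers closest to ours are \cite{HR} and \cite{KZ}. We take from
\cite{HR} the digraph $H^*$ of ordered pairs, and the idea that a pair
connected to its own reverse is an obstruction. Related graphs on pairs
occur in \cite{T,KZ}. Our hardness criterion, Lemma \ref{hard}, is not
new as a statement: it follows from Theorem 9(a) and Lemma 15 in the
arXiv version of \cite{KZ}, where binary cost functions are normalized
and composed, and two different reductions are then applied. The
minimum cut construction in Lemma \ref{easy} is also standard; compare
\cite{GHRY,I}. We prove both lemmas in full.

The simplification comes from two observations. First, along a walk in
$H^*$, the number of times a homomorphism switches between the two
coordinates is a sum of vertex costs. This turns the walk directly into
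an edge gadget for Max-Cut. Second, in a reflexive multipartite
tournament, directed paths and induced paths on three vertices obey the
same rule in $H^*$ (Lemma \ref{rule}). Treating them alike reduces all
the hard cases to three one-line computations (Lemma \ref{three}).

\section{Additional Terminology and Notation}

We write $x\to y$, and say that $x$ {\em dominates} $y$, when $xy$ is
an arc; otherwise we write $x\not\to y$. Two vertices are
{\em adjacent} if one dominates the other. A {\em $k$-partite
tournament} is an orientation of a complete $k$-partite graph with
nonempty partite sets. Adding a loop at each vertex of a loopless
digraph $F$ gives the digraph $RC(F)$, which we call a {\em reflexive
$k$-partite tournament} if $F$ is a $k$-partite tournament.

As in \cite{GK}, $TT_p$ is the transitive tournament on
$\{1,\ldots,p\}$, with arcs $ij$ for $i<j$, and $TT_p^-$ results from
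it by deleting the arc $1p$. A tournament with no directed 3-cycle is
transitive, since $x\to y\to z$ then forces $x\to z$. The digraphs
$\vec K_{1,2}$ and $\vec K_{2,1}$ are the oriented paths
$1\leftarrow 2\to 3$ and $1\to 2\leftarrow 3$, respectively.

For a digraph $H$, the digraph $H^*$ of \cite{HR} has as its vertices
the ordered pairs of distinct vertices of $H$. It has an arc
$(a,b)\to(c,d)$ exactly when
\[
a\to c,\qquad b\to d,\qquad\mbox{and at least one of $ad$, $bc$ is not
an arc of $H$.}
\]
Note that $H^*$ may have loops. We write $P\sim P'$ if the pairs $P$
and $P'$ are joined by a walk in $H^*$, directions of arcs being
ignored. This is an equivalence relation. By the symmetry of the
definition,
\begin{equation}\label{swap}
(a,b)\sim(c,d)\quad\mbox{implies}\quad(b,a)\sim(d,c).
\end{equation}

\section{Preliminary Results}

This section contains the two reductions. We begin with the one that
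gives NP-hardness.

\begin{lemma}\label{hard}
Let $a,b,c,d$ be vertices of a digraph $H$, not necessarily all
distinct, such that $a\to c$, $a\to d$, $b\to d$ and $b\not\to c$. If
$(a,b)\sim(b,a)$, then MinHOMP($H$) is NP-hard.
\end{lemma}
\pf The assumptions give $a\ne b$, $c\ne d$ and $(a,b)\to(c,d)$ in
$H^*$. Hence, ignoring directions, $H^*$ has a walk $P_0,\ldots,P_m$
with
\[
P_0=P_2=(a,b),\qquad P_1=(c,d),\qquad P_m=(b,a),\qquad m\ge 3.
\]
Orient a path $Q=q_0q_1\ldots q_m$ so that $q_0\to q_1\leftarrow q_2$
and $q_i\mapsto P_i$ is a homomorphism of $Q$ to $H^*$. Write
$P_i=(P_i^0,P_i^1)$. A binary word $s_0s_1\ldots s_m$ describes the
coloring $q_i\mapsto P_i^{s_i}$; call the word {\em feasible} if this
coloring is a homomorphism of $Q$ to $H$. A {\em switch} is an index
$i$ with $s_{i-1}\ne s_i$.

By the definition of $H^*$, the arc between $q_{i-1}$ and $q_i$ allows
$s_{i-1}s_i$ to be $00$ or $11$, and forbids at least one of $01$ and
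$10$. Put $\varepsilon_i=1$ if it forbids $10$ and $\varepsilon_i=-1$
otherwise, and put $\varepsilon_0=\varepsilon_{m+1}=0$. The number of
switches in any feasible word is then
\begin{equation}\label{linear}
\sum_{i=1}^m|s_i-s_{i-1}|
=\sum_{i=1}^m\varepsilon_i(s_i-s_{i-1})
=\sum_{i=0}^m(\varepsilon_i-\varepsilon_{i+1})s_i .
\end{equation}
So if we charge $q_i$ nothing for the color $P_i^0$ and
$\varepsilon_i-\varepsilon_{i+1}$ for the color $P_i^1$, the total
charge of a feasible word is its number of switches.

The words $00\ldots0$ and $11\ldots1$ are feasible and give the ends
$q_0,q_m$ the colors $a,b$ and $b,a$, with no switch. Since $a\to d$,
the words $011\ldots1$ and $110\ldots0$ are also feasible; they give
the ends the colors $a,a$ and $b,b$, with one switch. If the ends have
equal colors, then $s_0\ne s_m$, so a switch is unavoidable. Thus, for
prescribed end colors in $\{a,b\}$, {\em the least total charge is $0$
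if the two colors differ and $1$ if they agree.}

Now let $G$ be an instance of Max-Cut with at least one edge, and let
$\mu$ be the size of its largest cut. Form $D$ by replacing each edge
$xy$ of $G$ with a copy of $Q$ in which $q_0=x$ and $q_m=y$. The
{\em permitted} colors are $a,b$ at the vertices of $G$ and
$P_i^0,P_i^1$ at the copies of $q_i$. At a vertex of $G$, add up the
charges from the copies of $Q$ that contain it. Once $V(G)$ is colored
with $a$ and $b$, the copies of $Q$ can be colored independently, and
the least total charge is the number of monochromatic edges of $G$.
Hence the least total charge of a homomorphism using only permitted
colors is $|E(G)|-\mu$.

It remains to turn charges into costs. Let $n=|V(D)|$; each charge has
absolute value less than $n$. Let a permitted color cost $n$ plus its
charge, and let every other color cost $2n^2$. All costs are positive,
and a homomorphism costs less than $2n^2$ exactly when it uses only
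permitted colors. The minimum cost is therefore $n^2+|E(G)|-\mu$, which
determines $\mu$. As $Q$ depends only on $H$, the reduction takes
polynomial time. \qed

The second reduction is a special case of the algorithmic result on
Min-Max orderings \cite{GRY,GHRY}.

\begin{lemma}\label{easy}
Let $H$ be a reflexive digraph on $\{1,\ldots,p\}$. Suppose there are
$\ell_1\le\cdots\le\ell_p$ and $r_1\le\cdots\le r_p$ in
$\{1,\ldots,p\}$ such that $i\to j$ if and only if
$\ell_i\le j\le r_i$. Then MinHOMP($H$) is polynomial time solvable.
\end{lemma}
\pf Given $D$ and the costs, take nodes $(x,i)$ for $x\in V(D)$ and
$1\le i\le p+1$. Merge all nodes $(x,1)$ into a source and all nodes
$(x,p+1)$ into a sink. For $1\le i\le p$ introduce
\begin{itemize}
\item for each $x\in V(D)$, an arc $(x,i)\to(x,i+1)$ of capacity
$c_i(x)$ and the opposite arc of infinite capacity;
\item for each $xy\in A(D)$, arcs $(x,i)\to(y,\ell_i)$ and
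$(y,r_i+1)\to(x,i+1)$ of infinite capacity.
\end{itemize}
Because of the opposite arcs, the source side of a cut of finite
capacity has the form $\{(x,i):i\le f(x)\}$ for some
$f:V(D)\to\{1,\ldots,p\}$. The cut defined by a mapping $f$ has finite
capacity if and only if, for all $xy\in A(D)$ and all $i$,
\[
f(x)\ge i\ \Rightarrow\ f(y)\ge\ell_i
\qquad\mbox{and}\qquad
f(x)\le i\ \Rightarrow\ f(y)\le r_i .
\]
By monotonicity this says that $\ell_{f(x)}\le f(y)\le r_{f(x)}$ for
all $xy\in A(D)$, that is, $f$ is a homomorphism. In that case the
capacity of the cut is the cost of $f$. Constant mappings are
homomorphisms, so a minimum cut is finite and gives an optimal
homomorphism. \qed

\section{Reflexive Multipartite Tournaments}

We now prove the theorem of Gutin and Kim \cite[Theorem 4.1]{GK}.

\begin{theorem}\label{main}
For a reflexive $k$-partite tournament $H$ with $k\ge2$, the problem
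MinHOMP($H$) is polynomial time solvable if $H$ is isomorphic to one of
\[
RC(TT_k),\qquad RC(TT_{k+1}^-),\qquad RC(\vec K_{1,2}),\qquad
RC(\vec K_{2,1}),
\]
and it is NP-hard in every other case.
\end{theorem}

Throughout this section, $H$ is a reflexive $k$-partite tournament with
$k\ge 2$. Call a triple $abc$ of distinct vertices {\em straight} if
$a\to b\to c$, or $c\to b\to a$, or $a$ and $c$ lie in one partite set
and $b$ lies in another. In each case $b$ is adjacent to $a$ and to
$c$, and $cba$ is straight too. The name reflects the fact that a
Min-Max ordering would have to place $b$ between $a$ and $c$ (compare
\cite{GHKR}), although we do not use this fact.

\begin{lemma}\label{rule}
If $abc$ is a straight triple of $H$, then $(a,b)\sim(a,c)\sim(b,c)$.
\end{lemma}
\pf If $b\to c$, then $a\to b$ or $a,c$ are nonadjacent. So
$b\not\to a$ or $a\not\to c$, and the loop at $a$ gives
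$(a,b)\to(a,c)$. If $c\to b$, then $b\to a$ or $a,c$ are nonadjacent.
So $a\not\to b$ or $c\not\to a$, and the loop gives $(a,c)\to(a,b)$.
Thus $(a,b)\sim(a,c)$. Applied to $cba$, this yields $(c,b)\sim(c,a)$,
and so $(b,c)\sim(a,c)$ by (\ref{swap}). \qed

The next lemma covers all the hard cases.

\begin{lemma}\label{three}
MinHOMP($H$) is NP-hard if $H$ contains any of the following:
\begin{enumerate}
\item[(i)] a directed 3-cycle $u\to w\to z\to u$;
\item[(ii)] distinct vertices $u,v$ in one partite set, and a straight
triple $wuz$;
\item[(iii)] distinct vertices $u,v$ in one partite set, and straight
triples $uwz$ and $vwz$.
\end{enumerate}
\end{lemma}
\pf In (ii) the vertices $w$ and $z$, and in (iii) the vertex $w$, lie
outside the partite set of $u$ and $v$. Hence all the triples listed
below are straight, and Lemma \ref{rule} gives
\[
\begin{array}{rll}
\mbox{(i)} & (u,w)\sim(w,z)\sim(w,u)
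 & \quad\mbox{by } uwz,\ wzu;\\[2pt]
\mbox{(ii)} & (u,w)\sim(u,v)\sim(u,z)\sim(w,u)
 & \quad\mbox{by } uwv,\ uzv,\ wuz;\\[2pt]
\mbox{(iii)} & (u,w)\sim(w,z)\sim(v,w)\sim(w,u)
 & \quad\mbox{by } uwz,\ vwz,\ vwu.
\end{array}
\]
In each case $u$ and $w$ are distinct and adjacent. Name them $a$ and
$b$ so that $a\to b$ and $b\not\to a$. As both have loops, Lemma
\ref{hard} applies with $c=a$ and $d=b$. \qed

\noindent{\bf Proof of Theorem \ref{main}:} With the labels of
Section~2, the four listed digraphs satisfy the assumption of Lemma
\ref{easy}, the intervals $[\ell_i,r_i]$ being
\[
\begin{array}{ll}
RC(TT_k): & [1,k],\ [2,k],\ \ldots,\ [k,k];\\[2pt]
RC(TT_{k+1}^-): & [1,k],\ [2,k+1],\ \ldots,\ [k+1,k+1];\\[2pt]
RC(\vec K_{1,2}): & [1,1],\ [1,3],\ [3,3];\\[2pt]
RC(\vec K_{2,1}): & [1,2],\ [2,2],\ [2,3].
\end{array}
\]

Suppose now that $H$ contains none of (i)--(iii). By Lemma \ref{three},
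it suffices to show that $H$ is one of the listed digraphs. If all
partite sets are singletons, then $H\cong RC(TT_k)$ because (i) is
absent. So let $u,v$ be distinct vertices of one partite set. This set
has no third vertex $z$, since any $w$ outside the set would then give
(iii). No other partite set has two vertices $w,z$, since they would
give (ii). As (i) is absent, it follows that
$T=H-\{u,v\}\cong RC(TT_{k-1})$.

Since (ii) is absent, neither $u$ nor $v$ is the middle vertex of a
directed path on three vertices. So each of them either dominates all
of $T$ or is dominated by all of $T$. If one dominates $T$ and the
other is dominated by $T$, then $H\cong RC(TT_{k+1}^-)$. If both
dominate $T$, then an arc $w\to z$ of $T$ with $w\ne z$ would give
(iii); hence $T$ has one vertex and $H\cong RC(\vec K_{2,1})$. If both
are dominated by $T$, then an arc $z\to w$ of $T$ with $w\ne z$ would
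give (iii); hence $H\cong RC(\vec K_{1,2})$. \qed

\section{Concluding Remarks}

Lemma \ref{hard} does not require $H$ to be reflexive, so it can also
be applied to multipartite tournaments in which only some vertices have
loops. For instance, \cite{GK} ends by leaving open the case of the
digraph on $\{1,2,3,4\}$ with arcs $12,23,24,33,44$. This case falls
under the general dichotomies of \cite{HR,T}, but it can also be
settled directly. Since $14$, $13$, $34$ and $43$ are not arcs, $H^*$
contains the walk
\[
(2,4)\leftarrow(1,2)\to(2,3)\to(4,3)\leftarrow(4,2),
\]
and Lemma \ref{hard} with $(a,b,c,d)=(2,4,3,4)$ shows that the problem
is NP-hard.

The argument of Section~4, on the other hand, uses the loops, the
absence of directed 2-cycles, and the fact that vertices in different
partite sets are adjacent. We do not claim a new proof of the broader
dichotomies of \cite{GHKR,HR}.

\end{document}
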